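\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cl}{\operatorname{cl}}

\title{An EPTAS for Max-Min Matroid Cover\\ via Exact Packing of Small Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\sc max-min matroid cover} (MMC) problem we are given a matroid $\cM=(E,\cI)$, nonnegative weights $w$ and an integer $k$. The task is to find disjoint independent sets $S_1,\dots,S_k$ that maximize $\min_j w(S_j)$. MMC is the many-set version of matroid optimization with a covering constraint. It generalizes {\sc machine covering}, and its optimum is the maximin share of a weighted matroid rank valuation.

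We give a deterministic \emph{efficient polynomial-time approximation scheme} (EPTAS) for MMC, for every matroid given by an independence oracle and with $k$ part of the input. The best ratio we can extract from earlier work is $1/2$, and there is no FPTAS unless $\mathrm{P}=\mathrm{NP}$.

The scheme rests on an exact result. Any number of disjoint sets of size at most $c$, each independent in $p$ given matroids and each following one of $T$ prescribed patterns, can be packed in time $f(c,p,T)\cdot|E|^{O(1)}$. In particular, packing common bases of matroids, which is hard already for two bases of two matroids, is fixed-parameter tractable in the rank and the number of matroids. Finally, we show that MMC has no PTAS, unless $\mathrm{P}=\mathrm{NP}$, when the sets must be independent in two matroids.
\end{abstract}

\section{Introduction}

A \emph{matroid} $\cM=(E,\cI)$ consists of a finite set $E$ and a nonempty family $\cI$ of \emph{independent} subsets. The family is closed under taking subsets, and any independent set can be extended by some element of any larger one. Choosing \emph{one} independent set subject to a linear constraint is now well understood. Doron-Arad, Shachnai and Shmerler~\cite{DSS26}, building on Hassin and Levin~\cite{HL04}, gave an EPTAS for every budget and covering variant, and an FPTAS is impossible~\cite{DKS24}.

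In scheduling and fair division one has to choose \emph{many} sets. Each has its own linear constraint, and all compete for the same elements. Without a matroid, the standard method rounds the weights, treats elements of equal weight as identical, and solves an integer program of bounded dimension~\cite{Woe97,AAWY98}. In a matroid, elements of equal weight are not interchangeable. Even with three elements per set, the remaining task resembles {\sc 3-dimensional matching}. Moreover, a max-min objective does not allow us to give up a single set. We show that this task can nevertheless be solved exactly.

\subsection{The Problems}

Matroids are given by independence oracles. We write $n=|E|$ and $w(S)=\sum_{e\in S}w_e$.

\paragraph{Max-min matroid cover.} An instance of MMC consists of a matroid $\cM=(E,\cI)$, weights $w:E\to\mathbb{Q}_{\ge0}$ and an integer $k\ge1$. Its optimum is
\[
\OPT=\max\Bigl\{\min_{1\le j\le k}w(S_j)\;:\;S_1,\dots,S_k\in\cI\text{ are pairwise disjoint}\Bigr\}.
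\]
For the free matroid this is {\sc machine covering}. For a graphic matroid it asks for $k$ edge-disjoint forests, the lightest of which is as heavy as possible. In fair division, $\OPT$ is the maximin share~\cite{Bud11} of an agent who values a bundle by its heaviest independent subset.

\paragraph{Pattern packing.} We are given matroids $\cM_1,\dots,\cM_p$ on $E$ and a list of $T$ patterns. A \emph{pattern} is a sequence $(D_1,\dots,D_s)$ of subsets of $E$, called \emph{domains}, with $1\le s\le c$. Each pattern has a \emph{label}, and several patterns may share one.
\begin{itemize}
\item A \emph{tuple} is a pattern together with distinct elements $e_i\in D_i$, $i=1,\dots,s$, that form a common independent set of the $p$ matroids.
\item A \emph{packing} is a set of tuples, no two of which share an element.
\item The \emph{profile} of a packing is the vector that counts its tuples of each label.
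\end{itemize}
{\sc Pattern packing} asks for a packing with a given profile. The number of tuples is not bounded.

\subsection{Our Contribution}

Our main result (Theorem~\ref{thm:eptas}) is a deterministic algorithm that finds a solution of MMC of value at least $(1-\eps)\OPT$. Its running time is $f(1/\eps)$ times a polynomial in the input size, for a computable $f$. Since {\sc machine covering} is strongly NP-hard~\cite{GJ79}, there is no FPTAS unless $\mathrm P=\mathrm{NP}$. More generally, whenever thresholds $w(S_j)\ge L_j$ can be met simultaneously, we meet all of them within an additive error of $\eps\max_jL_j$ (Lemma~\ref{lem:targets}).

The main ingredient is an algorithm for {\sc pattern packing} with running time $f(c,p,T)\cdot n^{O(1)}$ (Theorem~\ref{thm:pack}). It follows that a largest family of disjoint common bases of $p$ matroids of rank $r$ can be found in time $f(r,p)\cdot n^{O(1)}$ (Corollary~\ref{cor:bases}). When the rank is unbounded, even two disjoint common bases of two matroids cannot be found with polynomially many queries~\cite{BS21}.

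As in~\cite{DSS26}, the picture changes under matroid intersection. There MMC has no PTAS, already for $k=2$ and unit weights (Theorem~\ref{thm:hard}). Table~\ref{tab} summarizes the results.

\subsection{Techniques}

\paragraph{Exact packing.} We prove a proximity theorem: if a packing can be enlarged by one tuple at all, then it can be enlarged by changing a bounded number of tuples. The proof splits the positions of any packing into \emph{layers}. Inside a layer, one element can be traded for another by a short chain of exchanges, even after about $q$ tuples have been disturbed. Achieving this leaves a number of exceptional positions that grows with $q$, but \emph{the number of layers does not depend on $q$}.

Layers can therefore play the role that weight classes play in the absence of a matroid. The Steinitz lemma, used as in proximity proofs for integer programs~\cite{EW20}, gives a small exchange that is balanced in every layer. Its size depends only on the number of layers, so $q$ can be chosen afterwards. A Ramsey argument then turns proximity into a reduction rule.

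\paragraph{The EPTAS.} Many sets of light elements can each donate a small part, and the parts can be combined into one more set of almost the same weight. This repairs a small fraction of failures, and so turns guarantees on average into guarantees for every set. We use it to open a wide gap in the weights. Elements above the gap are placed by {\sc pattern packing}. Elements below it are placed by local search with short matroid intersection exchanges, an idea from~\cite{LSV10,CVZ11}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Variant of MMC & Algorithm & Lower bound\\
\midrule
Free matroid & EPTAS~\cite{Woe97,AAWY98} & No FPTAS\\
Any matroid, weights in $\{0,1\}$ & Exact~\cite{BV21} & \\
Any matroid, constant $k$ & Randomized PTAS~\cite{CVZ11} & \\
Any matroid & \textbf{EPTAS} & No FPTAS\\
Intersection of two matroids & & \textbf{No PTAS}\\
\bottomrule
\end{tabular}
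\caption{Results of this paper are in boldface. Lower bounds assume $\mathrm P\ne\mathrm{NP}$.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Balanced partitions of matroids.} Extending the equitability theorem of Akrami et al.~\cite{ALRV25}, B\'erczi et al.~\cite{BLRT26} showed that a matroid that splits into $k$ bases also splits into $k$ bases whose weights differ by at most $\max_ew_e$. They deduce a $(2-1/k)$-approximation for makespan. Their theorem also gives a $1/2$-approximation for MMC: make each element of weight at least $\OPT/2$ a set of its own, and balance a heaviest union of independent sets among the rest. We know of no better ratio for general matroids.

Approximation schemes are known for related problems under partition matroids, namely makespan with bag constraints~\cite{DW17,GJK19} and bin packing~\cite{DKS22}. Constant-factor guarantees for maximin shares in hereditary set systems appear in~\cite{LV21}.

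\paragraph{Packing common bases.} B\'erczi and Schwarcz~\cite{BS21} proved that the problem is hard in general. It remains NP-hard for two rainbow spanning trees~\cite{BCK23}. Fomin et al.~\cite{FGPPS21} give parameterized algorithms for finding diverse common independent sets, where the number of sets is a parameter. For a single matroid of fixed rank, Laso\'n~\cite{Las21} bounded the degrees of the generators of its toric ideal and applied Ramsey's theorem to large families of disjoint bases. Our Lemma~\ref{lem:block} is in the same spirit.

\section{Exact Packing of Small Independent Sets}\label{sec:pack}

In this section a quantity is \emph{bounded} if it is at most a computable function of $c$, $p$ and $T$.

\subsection{Blocking Sets and Layers}

For a common independent set $C$ with $|C|<c$, define its \emph{blocking set}
\[
H(C)=\bigcup_{\nu=1}^p\spn_{\cM_\nu}(C).
\]
Thus $e\notin H(C)$ if and only if $e\notin C$ and $C+e$ is a common independent set. A subset of $E$ is \emph{closed} if it is an intersection of blocking sets, where the empty intersection is $E$. Let $\cl(X)$ be the smallest closed set containing $X$. Let $R$ be the Ramsey number such that every $p$-coloring of the edges of $K_R$ has a monochromatic $K_{c+1}$.

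\begin{lemma}\label{lem:chain}
Every chain $Y_0\subsetneq Y_1\subsetneq\dots\subsetneq Y_\ell$ of closed sets has $\ell<R$.
\end{lemma}

\begin{proof}
For each $i\ge1$ choose $e_i\in Y_i\setminus Y_{i-1}$ and a blocking set $H(C_i)$ that contains $Y_{i-1}$ but not $e_i$. For $j<i$, color the pair $\{j,i\}$ by an index $\nu$ with $e_j\in\spn_{\cM_\nu}(C_i)$.

If $\ell\ge R$, there are $i_1<\dots<i_{c+1}$ whose pairs all have one color $\nu$. In $\cM_\nu$, the span of $C_{i_a}$ contains $e_{i_1},\dots,e_{i_{a-1}}$ but not $e_{i_a}$. Hence $e_{i_1},\dots,e_{i_c}$ are independent in $\cM_\nu$. They all lie in the span of $C_{i_{c+1}}$, which has rank less than $c$, a contradiction.
\end{proof}

Fix a packing $Q$. A \emph{slot} of $Q$ is a position in one of its tuples. For a slot $j$, let $f_j$ be its element, and let $H_j$ be the blocking set of the other elements of its tuple. Then $f_j\notin H_j$. Any element of the slot's domain outside $H_j$ may replace $f_j$ in that tuple.

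A \emph{layer} is a nonempty set $\Gamma$ of slots that have the same pattern and the same position. In particular, its slots lie in distinct tuples and have the same domain. Write $f(\Gamma)=\{f_j:j\in\Gamma\}$. The layer is \emph{$q$-robust} if, for every closed set $Y$ that contains some but not all of $f(\Gamma)$, at least $q$ slots $j\in\Gamma$ satisfy
\begin{equation}\label{eq:exit}
f_j\notin Y\qquad\text{and}\qquad Y\not\subseteq H_j .
\end{equation}
Put $\Lambda=Tc\cdot4^R$.

\begin{lemma}\label{lem:layers}
For every packing $Q$ and every $q\ge1$, all but at most $q\Lambda$ slots of $Q$ can be partitioned into at most $\Lambda$ layers that are $q$-robust.
\end{lemma}

\begin{proof}
Start with at most $Tc$ layers, one for each pattern and position that occur. Suppose that a closed set $Y$ shows that a layer $\Gamma$ is not $q$-robust. Discard the fewer than $q$ slots of $\Gamma$ that satisfy~\eqref{eq:exit}, and split the others into
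\[
\Gamma_1=\{j\in\Gamma:f_j\in Y\},\qquad \Gamma_2=\{j\in\Gamma:Y\subseteq H_j\}.
\]
These sets are disjoint because $f_j\notin H_j$. Omit $\Gamma_2$ if it is empty, and repeat.

With a layer $\Gamma$ associate the closed sets $U(\Gamma)=\cl(f(\Gamma))$ and $V(\Gamma)=\bigcap_{j\in\Gamma}H_j$. Passing to a subset of $\Gamma$ can only shrink $U$ and enlarge $V$. We have $U(\Gamma_1)\ne U(\Gamma)$, since $Y$ contains $f(\Gamma_1)$ but not $f(\Gamma)$. We have $V(\Gamma_2)\ne V(\Gamma)$, since $V(\Gamma_2)\supseteq Y$ meets $f(\Gamma)$ while $V(\Gamma)$ does not.

By Lemma~\ref{lem:chain}, the splitting tree of each initial layer has depth at most $2R$. It therefore has at most $4^R$ leaves and at most $4^R$ splits.
\end{proof}

The next lemma shows that the elements of a robust layer are interchangeable, even after a few changes to $Q$. The symbols $f_j$, $H_j$ and $f(\Gamma)$ always refer to the original packing $Q$.

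\begin{lemma}\label{lem:swap}
Let $\Gamma$ be a $q$-robust layer of $Q$. Let $\widetilde Q$ be a packing obtained from $Q$ by deleting or changing at most $q-2$ tuples, where a changed tuple keeps its pattern. Suppose that in $\widetilde Q$ the element $x\in f(\Gamma)$ occupies a slot of $\Gamma$ and the element $e_0\in f(\Gamma)$ is unused. Then we can refill at most $R+1$ slots of $\Gamma$ with elements of $f(\Gamma)$ to get a packing that uses $e_0$ instead of $x$, and otherwise the same elements as $\widetilde Q$.
\end{lemma}

\begin{proof}
Let $j_0$ be the slot that holds $x$. Let $H$ be the blocking set of the other elements now in that tuple, so $x\notin H$. Call a slot of $\Gamma$ \emph{fresh} if it differs from $j_0$ and its tuple was neither deleted nor changed. At most $q-1$ slots of $\Gamma$ are not fresh.

We extend the sequence $e_0,e_1,\dots$ as long as all its members lie in $H$. Given $e_0,\dots,e_{i-1}\in H$, the set $Y=\cl(\{e_0,\dots,e_{i-1}\})$ is contained in $H$. It contains $e_0$ but not $x$, so some fresh slot $j_i$ satisfies~\eqref{eq:exit}. Put $e_i=f_{j_i}$. Since $H_{j_i}$ is closed and does not contain $Y$, there is an index $\pi(i)<i$ with $e_{\pi(i)}\notin H_{j_i}$.

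The sets $Y$ grow strictly, so by Lemma~\ref{lem:chain} we reach some $e_i\notin H$ with $i\le R$. Put $e_i$ into slot $j_0$, then $e_{\pi(i)}$ into slot $j_i$, then $e_{\pi(\pi(i))}$ into slot $j_{\pi(i)}$, and so on, stopping once $e_0$ has been placed. These slots lie in distinct tuples. Each receives an element of its domain that is not blocked by the rest of its tuple.
\end{proof}

\subsection{Proximity}

The Steinitz lemma~\cite{GS80} states that vectors in $\mathbb R^\kappa$ of $\ell_\infty$-norm at most $c$ that sum to zero can be ordered so that all partial sums have $\ell_\infty$-norm at most $\kappa c$. In a minimal zero-sum multiset, the nonempty partial sums are distinct. This gives the following standard consequence.

\begin{lemma}\label{lem:steinitz}
A zero-sum multiset of vectors in $\{-c,\dots,c\}^\kappa$ can be partitioned into zero-sum parts of size at most $(2\kappa c+1)^\kappa$.
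\end{lemma}

We fix the following bounded quantities, in this order:
\[
\kappa=T+\Lambda,\qquad g=(2\kappa c+1)^\kappa,\qquad q=g+gc(R+1)+2,\qquad N=g(q\Lambda+1).
\]
A \emph{solution} is a packing with the required profile. A packing is \emph{one short} if its profile is the required profile minus a unit vector.

\begin{lemma}[Proximity]\label{lem:prox}
Let $P$ be a packing that is one short. If there is a solution, then there is a solution $Q$ with $|Q\setminus P|\le N$, and hence with $|P\setminus Q|<N$.
\end{lemma}

\begin{proof}
Choose a solution $Q$ that minimizes $|Q\setminus P|$. Put $Q'=Q\setminus P$ and suppose that $|Q'|>N$. Apply Lemma~\ref{lem:layers} to $Q'$, and call the elements in the discarded slots \emph{exceptional}. Let $P'$ consist of the tuples of $P\setminus Q$ that have no exceptional element. This excludes at most $q\Lambda$ tuples of $P\setminus Q$.

\emph{Finding a small balanced exchange.} Consider vectors with one coordinate for each label and one for each layer, so the dimension is at most $\kappa$. For a tuple $u$, let $\chi(u)$ have the entry $1$ at the label of $u$, the entry $0$ at the other labels, and the entry $|u\cap f(\Gamma)|$ at each layer $\Gamma$. Form the multiset consisting of
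\begin{itemize}
\item $\chi(u)$ for each $u\in P'$, and $-\chi(u)$ for each $u\in Q'$;
\item for each layer $\Gamma$, one copy of its unit vector for each element of $f(\Gamma)$ that $P'$ does not use.
\end{itemize}
The sum of these vectors vanishes in the layer coordinates. In the label coordinates it is nonpositive and has $\ell_1$-norm at most $q\Lambda+1$. Add at most $q\Lambda+1$ auxiliary unit vectors to make the sum zero, and apply Lemma~\ref{lem:steinitz}.

The parts that contain an auxiliary vector have at most $N$ members in total. Hence some part contains the vector of a tuple of $Q'$ and no auxiliary vector. It gives nonempty sets $P_0\subseteq P'$ and $Q_0\subseteq Q'$ of at most $g$ tuples each, with equal profiles. If $X$ and $Z$ are the sets of elements used by $P_0$ and $Q_0$, respectively, then
\begin{equation}\label{eq:balance}
|X\cap f(\Gamma)|\le|Z\cap f(\Gamma)|\qquad\text{for every layer }\Gamma.
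\end{equation}

\emph{Performing the exchange.} Delete $Q_0$ from $Q'$. We now release the elements of $X$ one at a time and keep three invariants:
\begin{enumerate}
\item only elements originally used by $Q'$ are used;
\item every used element of $f(\Gamma)$ occupies a slot of $\Gamma$;
\item exactly $|Z\cap f(\Gamma)|$ elements of $f(\Gamma)$ are unused.
\end{enumerate}
Suppose that some $x\in X$ is still used. It is not exceptional, so $x\in f(\Gamma)$ for some layer $\Gamma$. By~\eqref{eq:balance} and the third invariant, some $e_0\in f(\Gamma)\setminus X$ is unused. Lemma~\ref{lem:swap} trades $x$ for $e_0$ and preserves the invariants. There are at most $|X|\le gc$ such steps. Hence at most $g+gc(R+1)=q-2$ tuples are ever deleted or changed, and the lemma applies every time.

In the end no element of $X$ is used, so we can add the tuples of $P_0$ and of $P\cap Q$. The result is a solution with at most $|Q'|-|Q_0|$ tuples outside $P$. This contradicts the choice of $Q$.
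\end{proof}

\subsection{Deriving the Packing Algorithm}

Lemma~\ref{lem:prox} already gives a polynomial local search for fixed $c,p,T$. We now remove the parameters from the exponent. Call a set $X\subseteq E$ \emph{homogeneous} if
\begin{itemize}
\item every domain contains all of $X$ or none of $X$, and
\item every blocking set contains all of $X$ or fewer than $pc$ elements of $X$.
\end{itemize}
A \emph{block} is a set of disjoint tuples of one pattern whose $i$-th entries form a homogeneous set, for every position $i$.

\begin{lemma}\label{lem:block}
For every bounded $m\ge c$ there is a bounded $m'$ such that, with a bounded number of operations and queries, we can find a block of size $m$ among any $m'$ disjoint tuples, and a homogeneous set of size $m$ among any $m'$ elements.
\end{lemma}

\begin{proof}
We treat tuples, as the proof for single elements is the same. By the pigeonhole principle, we may keep only tuples of one pattern whose $i$-th entries lie in the same domains, for each $i$.

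For each $s\le c$, color every set of $s$ tuples by the set of pairs $(i,\nu)$ for which their $i$-th entries are independent in $\cM_\nu$. If $m'$ is large enough, Ramsey's theorem for hypergraphs gives $m$ tuples on which all $c$ colorings are constant. We find them by exhaustive search.

Let $X$ be the set of their $i$-th entries. Suppose that $\spn_{\cM_\nu}(C)$, with $|C|<c$, contains $c$ elements of $X$. These elements are dependent in $\cM_\nu$. So for some $s<c$, all $s$-subsets of $X$ are independent and all $(s+1)$-subsets are dependent. Any $s$ elements of $X$ then span $X$, and thus $X\subseteq\spn_{\cM_\nu}(C)$. It follows that a blocking set that does not contain $X$ has at most $p(c-1)$ elements of $X$.
\end{proof}

\begin{lemma}\label{lem:freeze}
Let $P$ be a packing that is one short and contains a block of size $N+pc^2+c+1$. Let $u$ be a tuple of the block. If there is a solution, then some solution contains $u$.
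\end{lemma}

\begin{proof}
Take $Q$ from Lemma~\ref{lem:prox} and suppose that $u\notin Q$. The set $F$ of block tuples that belong to $Q$ has more than $pc^2+c$ members, and none of them meets $u$.

Go through the entries $u_i$ of $u$ in turn. Suppose that $u_i$ is used by some tuple. The blocking set of the other elements now in that tuple misses $u_i$, so it contains fewer than $pc$ of the $i$-th entries of the block. Choose a tuple $v^i\in F$, not chosen before, whose entry $v^i_i$ is not blocked, and write $v^i_i$ in place of $u_i$. By homogeneity this respects the domain.

Each chosen element $v^i_i$ now occurs twice. The set $H(v^i-v^i_i)$ misses $v^i_i$, so it also contains fewer than $pc$ of the $i$-th entries. Hence some tuple $z\in F$, distinct from all the $v^i$, satisfies $z_i\notin H(v^i-v^i_i)$ for every $i$ for which $v^i$ was chosen. For these $i$, write $z_i$ in position $i$ of $v^i$. Finally delete $z$ and add $u$. Since $z$ and $u$ have the same pattern, the result is a solution.
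\end{proof}

\begin{theorem}\label{thm:pack}
A deterministic algorithm finds a solution of {\sc pattern packing}, or reports that none exists, in time $f(c,p,T)\cdot n^{O(1)}$ for a computable function $f$.
\end{theorem}

\begin{proof}
Raise the profile from zero to the required one, one unit at a time. If an intermediate profile is infeasible, then so is the required one. There are at most $n+1$ steps, and in each we hold a packing $P$ that is one short. A step works on a copy of the instance, as follows.

While $P$ is large enough for Lemma~\ref{lem:block} to give a block as in Lemma~\ref{lem:freeze}, set aside a tuple $u$ of this block. Remove $u$ from $P$, delete its elements from $E$, and lower the profile accordingly. By Lemma~\ref{lem:freeze} the new instance is equivalent, and $P$ is still one short. When this stops, $|P|$ is bounded, so every solution uses at most a bounded number $K\ge c$ of elements.

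While $E$ is large enough for Lemma~\ref{lem:block} to give a homogeneous set $X$ of size $K+pc$, delete an element $x\in X$. This preserves feasibility, because a solution that uses $x$ can replace it by an element of $X$ that is neither used nor blocked.

Now $|E|$ is bounded. Solve the instance by exhaustive search, and add the tuples that were set aside.
\end{proof}

Taking the single pattern $(E,\dots,E)$ of length $r$ gives the following.

\begin{corollary}\label{cor:bases}
A largest family of disjoint common bases of $p$ matroids of rank $r$ can be found in time $f(r,p)\cdot n^{O(1)}$.
\end{corollary}

\section{An EPTAS for MMC}\label{sec:eptas}

Let $1/\eps\ge20$ be an integer. We say that targets $L_1,\dots,L_k$ are \emph{achievable} if there are disjoint independent sets $S_1,\dots,S_k$ with $w(S_j)\ge L_j$ for all $j$. A nonpositive target is met by the empty set. Let $\rho(X)$ be the maximum weight of an independent subset of $X$. The function $\rho$ is monotone and submodular, and the greedy algorithm evaluates it.

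\subsection{Merging, Donation and a Gap in the Weights}

\begin{lemma}\label{lem:merge}
Let $A$ and $B$ be disjoint independent sets, and let every element of $B$ have weight at most $\eta$. Then $\rho(A\cup B)\ge w(A)+w(B)-\eta|A|$.
\end{lemma}

\begin{proof}
The set $A$ extends to an independent set by at least $|B|-|A|$ elements of $B$.
\end{proof}

\begin{lemma}[Donation]\label{lem:donate}
Let $\sigma\le2$. Let $B_1,\dots,B_m$ be disjoint independent sets of weight at least $\sigma$, all of whose elements have weight at most $\eps$. In polynomial time we can find $\lfloor(1+\eps^2)m\rfloor$ disjoint independent subsets of $\bigcup_iB_i$, each of weight at least $\sigma-3\eps$. In particular, if $m\ge(1-\eps^2/2)m'$ for an integer $m'$, we get at least $m'$ sets.
\end{lemma}

\begin{proof}
We may assume that $\sigma>0$. From each $B_i$ cut $1/\eps$ disjoint parts, closing a part as soon as its weight reaches $\eps\sigma$ or $B_i$ is exhausted. Each part weighs at most $\eps\sigma+\eps\le3\eps$, and together the parts of $B_i$ weigh at least $\sigma$.

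Take a batch of $1/\eps^2$ of the sets and start with $X=\emptyset$. For each $B_i$ in the batch, move into $X$ the part of $B_i$ that increases $\rho(X)$ the most. By submodularity, the increase is at least $\eps(\sigma-\rho(X))$. In the end
\[
\sigma-\rho(X)\le(1-\eps)^{1/\eps^2}\sigma\le2\eps.
\]
So each of the $\lfloor\eps^2m\rfloor$ batches yields one new set, and every $B_i$ loses at most $3\eps$. The last claim holds because $(1+\eps^2)(1-\eps^2/2)\ge1$.
\end{proof}

For an integer $h\ge1$, let $W_h=\{e\in E:\eps^{h+1}<w_e\le\eps^h\}$.

\begin{lemma}\label{lem:gap}
Suppose that all weights are at most $1$ and that the targets $L_1,\dots,L_k\in[0,1]$ are achievable. Then for some $h$ with $1/\eps<h\le1/\eps+12/\eps^5$, the targets $L_j-9\eps$ are achievable without the elements of $W_h$.
\end{lemma}

\begin{proof}
Take inclusion-minimal sets $S_j$ that achieve the targets, so $w(S_j)\le2$. For each $j$ choose $i(j)\in\{1,\dots,1/\eps\}$ with $w(S_j\cap W_{i(j)})\le2\eps$, and put
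\[
A_j=\{e\in S_j:w_e>\eps^{i(j)}\},\qquad B_j=\{e\in S_j:w_e\le\eps^{i(j)+1}\}.
\]
Let $\sigma_j$ be $w(B_j)$ rounded down to a multiple of $\eps$. Then $w(A_j)+\sigma_j\ge L_j-3\eps$ and $|A_j|\le2\eps^{-i(j)}$.

Group the indices $j$ by the pair $(i(j),\sigma_j)$. There are at most $3/\eps^2$ groups $G$, so the numbers
\[
\beta(h)=\sum_G\frac1{|G|}\sum_{j\in G}w(B_j\cap W_h)
\]
sum to at most $6/\eps^2$ over all $h$. Choose $h$ in the stated range with $\beta(h)\le\eps^3/2$.

Consider a group $G$ with pair $(i,\sigma)$. By Markov's inequality, at least $(1-\eps^2/2)|G|$ of its sets $B_j\setminus W_h$ weigh at least $\sigma-\eps$. Lemma~\ref{lem:donate} turns these into disjoint independent sets $B'_j$, one for every $j\in G$, of weight at least $\sigma-4\eps$. Their elements weigh at most $\eps^{i+1}$, so Lemma~\ref{lem:merge} gives
\[
\rho(A_j\cup B'_j)\ge w(A_j)+\sigma-4\eps-2\eps\ge L_j-9\eps .
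\]
The sets $A_j\cup B'_j$ are pairwise disjoint. They avoid $W_h$ because $h>i(j)$.
\end{proof}

\subsection{Placing the Light Elements}

We need a version of the known fact that short exchanges suffice to approximate weighted matroid intersection~\cite{LSV10,CVZ11}. We include a proof to keep $\ell$ out of the exponent.

\begin{lemma}\label{lem:short}
Let $I$ be a common independent set of two matroids, let $y$ be nonnegative weights, and let $\ell\ge2$ be an integer. In polynomial time we can either find a common independent set $I'$ with $y(I')>y(I)$ and $|I\triangle I'|\le2\ell$, or conclude that $y(I)\ge(1-2/\ell)\,y(J)$ for every common independent set $J$.
\end{lemma}

\begin{proof}
Let the ground set have $m$ elements. Add $2m+1$ dummy elements of weight zero as coloops of both matroids. Put $m$ of them into $I$, and let $z_0$ be one of the others.

In the exchange digraph of $I$, elements $x\in I$ and $z\notin I$ are joined by the arc $(x,z)$ if $I-x+z$ is independent in the first matroid, and by the arc $(z,x)$ if it is independent in the second. The \emph{gain} of a cycle $C$ is $y(C\setminus I)-y(C\cap I)$. We use two facts~\cite[Corollary~39.12a and Theorem~41.5]{Sch03}:
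\begin{enumerate}
\item If $J$ is a common independent set with $|J|=|I|$, then $I\triangle J$ can be partitioned into directed cycles.
\item The set $I$ has maximum weight among the common independent sets of its size if and only if no cycle has positive gain.
\end{enumerate}

Suppose that $y(I)<(1-2/\ell)\,y(J)$. Pad $J$ to size $|I|$ with dummies other than $z_0$, and partition $I\triangle J$ into cycles. From each cycle with $s>\ell$ elements of $J$, remove $\lceil s/\ell\rceil$ of these elements so that every remaining path has fewer than $\ell$ of them. The cheapest rotation of this choice loses at most a $2/\ell$ fraction of their weight. Every path starts and ends in $I$, so it closes into a cycle through $z_0$.

We now have cycles of length at most $2\ell$ whose total gain is at least $(1-2/\ell)\,y(J)-y(I)>0$. Hence one of them has positive gain.

Dynamic programming over closed walks with at most $2\ell$ arcs finds such a cycle $C$ whenever one exists. Contract $I\setminus C$ in both matroids and restrict them to $C$. The exchange digraph of $I\cap C$ in these minors still contains $C$. By the second fact, weighted matroid intersection finds a heavier replacement for $I\cap C$. Dropping the dummies gives $I'$.
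\end{proof}

\begin{lemma}\label{lem:light}
Suppose that all weights are at most $\eta=\eps^{20}$, and let $\sigma_1,\dots,\sigma_k\le1$ be multiples of $\eps$. There is a polynomial-time algorithm that achieves the targets $\sigma_j-5\eps$ whenever the targets $\sigma_j$ are achievable.
\end{lemma}

\begin{proof}
We may assume that all $\sigma_j$ are positive. Round the weights down to multiples of $\eps/n$ and put $t_j=\sigma_j-\eps$. If the targets $\sigma_j$ were achievable, there are now disjoint independent sets $J_j$ with $t_j\le w(J_j)\le2$.

Group the indices by $\sigma_j$. For $j$ in a group $G$ put $\alpha_j=2^{-\lfloor\log_2|G|\rfloor}$. Then $\alpha_j\ge1/|G|$ and $\sum_j\alpha_j\le2/\eps$.

A family $I=(I_1,\dots,I_k)$ of disjoint independent sets is a common independent set of two matroids on $E\times\{1,\dots,k\}$. One is the direct sum of $k$ copies of $\cM$, and the other allows one copy of each element. We maintain such a family with $w(I_j)\le2$, starting from empty sets, and decrease the potential
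\[
\Phi(I)=\sum_j\alpha_jd_j^2,\qquad\text{where } d_j=\max\{0,\,t_j-w(I_j)\}.
\]
Let $\ell=\eps^{-6}$. Give the pair $(e,j)$ the weight
\[
y(e,j)=\begin{cases}\alpha_jw_e(d_j+\ell\eta)&\text{if }e\in I_j,\\ \alpha_jw_e(d_j-\ell\eta)&\text{otherwise.}\end{cases}
\]
Ignore the pairs of negative weight and apply Lemma~\ref{lem:short}.

Suppose that it returns $I'$, where $I_j$ gains weight $a_j$ and loses weight $b_j$. The new deficit is at most $|d_j-(a_j-b_j)|$, and $(a_j-b_j)^2\le2\ell\eta(a_j+b_j)$. Therefore
\[
\Phi(I')-\Phi(I)\le\sum_j\alpha_j\bigl(-2d_j(a_j-b_j)+2\ell\eta(a_j+b_j)\bigr)=-2\bigl(y(I')-y(I)\bigr)<0 .
\]
Remove elements one at a time from any set heavier than $2$, which does not change $\Phi$, and repeat. The potential is at most $2/\eps$ and is always a multiple of $(\eps/n)^2\,2^{-\lfloor\log_2k\rfloor}$. So the process stops after polynomially many steps.

When it stops, $y(I)\ge(1-2/\ell)\,y(J)$ for $J=(J_1,\dots,J_k)$, since ignoring negative pairs only increases $y(J)$. We also have
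\[
y(I)\le\sum_j\alpha_j\bigl(d_j(t_j-d_j)+2\ell\eta\bigr),\qquad
y(J)\ge\sum_j\alpha_j\bigl(d_jt_j-2\ell\eta\bigr).
\]
Since $d_jt_j\le1$, these inequalities give
\[
\Phi(I)\le\Bigl(\frac2\ell+4\ell\eta\Bigr)\sum_j\alpha_j\le5\eps^5\le\frac{\eps^4}2 .
\]
Hence in every group $G$ at most $\eps^2|G|/2$ indices have $d_j>\eps$. The other sets of the group weigh at least $\sigma_j-2\eps$. Lemma~\ref{lem:donate} turns them into $|G|$ sets of weight at least $\sigma_j-5\eps$.
\end{proof}

\subsection{Deriving an EPTAS}

It remains to guess how much of each target is met by light elements. Let $\mathcal E=\{0,\eps,2\eps,\dots,1\}$ and suppose that all $L_j$ lie in $\mathcal E$.

A \emph{guess} assigns to each pair $(L,\tau)\in\mathcal E^2$ a number $m_{L,\tau}\le2k$ that is zero or of the form $\lfloor(1+\eps^2)^i\rfloor$ with $i\ge0$. For each $L$, take the multiset with $m_{L,\tau}$ copies of each $\tau$, and distribute its largest members among the indices $j$ with $L_j=L$. Discard the guess if there are too few members. Otherwise, let $\hat\tau_j$ be the value given to $j$. The number of guesses is
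\[
\bigl(O(\eps^{-2}\log 2k)\bigr)^{(1/\eps+1)^2},
\]
which is at most $k$ times a function of $\eps$.

\begin{algorithm}[ht]
\caption{Meeting targets $L_1,\dots,L_k\in[0,1]$}\label{alg}
\begin{algorithmic}[1]
\State Lower all weights above $1$ to $1$, and round each $L_j$ down to a multiple of $\eps$.
\For{each $h$ with $1/\eps<h\le1/\eps+12/\eps^5$ and each guess $\hat\tau$}
\State Call $e$ \emph{heavy} if $w_e>\eps^h$, and \emph{light} if $w_e\le\eps^{h+1}$.
\State Use Lemma~\ref{lem:light} to seek disjoint independent sets $B_j$ of light elements with $w(B_j)\ge\hat\tau_j-8\eps$.\label{ln:light}
\State Use Theorem~\ref{thm:pack} to seek disjoint independent sets $A_j$ of at most $\eps^{-h}$ heavy elements with $w(A_j)\ge L_j-\hat\tau_j-11\eps$.\label{ln:heavy}
\If{both searches succeed}
\State \Return a heaviest independent subset $S_j$ of $A_j\cup B_j$, for each $j$.
\EndIf
\EndFor
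\State Report that the targets are not achievable.
\end{algorithmic}
\end{algorithm}

Line~\ref{ln:heavy} of Algorithm~\ref{alg} solves the following instance of {\sc pattern packing}, with $p=1$ and $c=\eps^{-h}$. Bucket the heavy elements by their weight rounded down to a multiple of $\eps^{h+1}$. For every positive $a\in\mathcal E$, every sequence of between $1$ and $c$ buckets whose rounded weights sum to at least $a-\eps$ is a pattern with label $a$. Put
\[
a_j=L_j-\hat\tau_j-10\eps.
\]
We require one tuple of label $a_j$ for each $j$ with $a_j>0$, and we take $A_j=\emptyset$ for the other indices. Both $c$ and the number of patterns are bounded in terms of $\eps$.

\begin{lemma}\label{lem:targets}
Algorithm~\ref{alg} runs in time $f(1/\eps)$ times a polynomial in the input size. If the given targets $L_j$ are achievable, it returns disjoint independent sets with $w(S_j)\ge L_j-21\eps$ for all $j$.
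\end{lemma}

\begin{proof}
The running time follows from Theorem~\ref{thm:pack}, Lemma~\ref{lem:light} and the bound on the number of guesses.

The first line preserves achievability and lowers each target by at most $\eps$. From now on $L_j$ denotes the rounded target. By Lemma~\ref{lem:merge}, any returned sets satisfy
\[
w(S_j)\ge(L_j-\hat\tau_j-11\eps)+(\hat\tau_j-8\eps)-\eps^{-h}\eps^{h+1}=L_j-20\eps .
\]
It remains to show that some iteration succeeds.

Take $h$ from Lemma~\ref{lem:gap}, with sets $A^*_j\cup B^*_j$ that achieve the targets $L_j-9\eps$, where $A^*_j$ is heavy and $B^*_j$ is light. Let $\tau_j$ be the largest member of $\mathcal E$ that is at most $w(B^*_j)$. Then $w(A^*_j)\ge L_j-\tau_j-10\eps$. (If $\tau_j=1$, the right side is negative.)

Let $n_{L,\tau}$ be the number of indices with $(L_j,\tau_j)=(L,\tau)$. Some guess satisfies
\[
n_{L,\tau}\le m_{L,\tau}\le(1+\eps^2)\,n_{L,\tau}\qquad\text{for all }L,\tau .
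\]

By the right inequality, each value $\tau$ occurs among the $\hat\tau_j$ at most $1+\eps^2$ times as often as among the $\tau_j$. Apply Lemma~\ref{lem:donate} to the sets $B^*_j$ with $\tau_j=\tau$, separately for each $\tau$. It shows that the targets $\hat\tau_j-3\eps$ are achievable with light elements. Light elements weigh at most $\eps^{20}$, so line~\ref{ln:light} succeeds.

By the left inequality, we may permute the sets among indices of equal target so that $\hat\tau_j\ge\tau_j$ for all $j$. Then $w(A^*_j)\ge a_j$. If $a_j>0$, a minimal subset of $A^*_j$ of weight at least $a_j$ has between $1$ and $c$ elements. Its rounded weight is at least $a_j-c\eps^{h+1}=a_j-\eps$, so it forms a tuple of label $a_j$. Thus line~\ref{ln:heavy} succeeds too.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:eptas}
For every $\eps>0$, a deterministic algorithm finds a solution of MMC of value at least $(1-\eps)\OPT$. Its running time is $f(1/\eps)$ times a polynomial in the input size, where $f$ is computable and the polynomial does not depend on $\eps$.
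\end{theorem}

\begin{proof}
Delete the loops. If fewer than $k$ elements have positive weight, then $\OPT=0$. Otherwise let $\omega$ be the $k$-th largest weight. Singletons show that $\OPT\ge\omega$. One of any $k$ disjoint sets avoids the $k-1$ heaviest elements, so $\OPT\le n\omega$.

For each $L=(1+\eps)^i\omega$ in $[\omega,n\omega]$, run Algorithm~\ref{alg} with weights $w/L$ and all targets equal to $1$, and keep the best solution. One of these values satisfies $\OPT/(1+\eps)\le L\le\OPT$. For it, Lemma~\ref{lem:targets} gives value at least $(1-21\eps)L\ge(1-22\eps)\OPT$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Hardness for Matroid Intersection}\label{sec:hard}

Theorem~\ref{thm:pack} allows several matroids, but Theorem~\ref{thm:eptas} cannot. The reduction below is a gap version of the NP-hardness proofs in~\cite{BS21,BCK23}.

\begin{theorem}\label{thm:hard}
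Unless $\mathrm P=\mathrm{NP}$, the variant of MMC in which the sets must be independent in two matroids has no PTAS. This holds even for $k=2$, unit weights, a graphic matroid and a partition matroid.
\end{theorem}

\begin{proof}
We use {\sc not-all-equal 3-sat} with at most $b$ occurrences per variable. For some constants $b$ and $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a $\delta$ fraction of the clauses~\cite{Pet94,PY91}. Take an instance with $m$ clauses. We regard the two sets of a solution as two colors, and the colors as truth values.

The graph is a disjoint union of gadgets with $21m$ edges in total. Each clause has a triangle, with one edge for each of its literals. Each occurrence of a variable has a copy of $K_4$, with perfect matchings $\{\alpha,\alpha'\}$, $\{\beta,\beta'\}$ and $\{\gamma,\gamma'\}$. The partition matroid allows one edge from each of the following disjoint pairs, and does not restrict the other edges:
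\begin{itemize}
\item $\alpha$ and $\alpha'$ of each occurrence;
\item $\beta$ of an occurrence and $\gamma$ of the next occurrence of the same variable;
\item the triangle edge of an occurrence and its edge $\gamma'$ if the literal is positive, or its edge $\beta'$ if the literal is negative.
\end{itemize}

A partition of $K_4$ into two forests consists of two Hamiltonian paths. It splits exactly one perfect matching and gives the other two opposite colors. So if $\alpha$ and $\alpha'$ have different colors, then $\beta,\beta'$ have one color and $\gamma,\gamma'$ have the other. Conversely, every such coloring gives two forests.

It follows that if all edges in the gadgets of a variable are colored, then all its $\beta$-edges have the same color. We take this color as the value of the variable. A colored triangle edge of this variable then carries the value of its literal. A fully colored triangle splits into two forests if and only if it is not monochromatic.

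Take two disjoint copies of the construction. If the formula is satisfiable, we can color all edges of the first copy and use the opposite coloring in the second, so $\OPT=21m$.

Suppose instead that every assignment violates at least $\delta m$ clauses. In either copy, a clause is satisfied if its triangle and the gadgets of its variables are fully colored. An uncolored edge affects at most $b$ clauses, so each copy has at least $\delta m/b$ uncolored edges. Hence $\OPT\le(21-\delta/b)m$.
\end{proof}

\section{Discussion}

We have shown that a matroid constraint does not change the approximability of {\sc machine covering}: there is an EPTAS and, unless $\mathrm P=\mathrm{NP}$, no FPTAS. The reason is that small independent sets can be packed exactly, however many are needed.

Our function $f$ is very large because of the Ramsey arguments, and we have not tried to improve it. It is natural to ask whether a running time of $2^{\mathrm{poly}(1/\eps)}$ times a polynomial is possible.

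Our scheme relies on the freedom to leave elements unused. It therefore does not settle the variants in which the sets must be bases or must cover $E$, such as the makespan problem of~\cite{BLRT26}. For matroids of fixed rank, rounding the weights and applying Theorem~\ref{thm:pack} gives approximation schemes for these variants. For unbounded rank, we leave the existence of a PTAS open.

\end{document}
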